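# The price of determinism in the fusion of discrete sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how closely a deterministic fusion rule can meet prescribed classification probabilities when the sensor outputs are discrete. Rounding a random rule gives an error that is exponentially small in the number of sensors. We prove that for generic sensors the true error is doubly exponentially small. With $M$ binary sensors, $k$ object classes and a binary decision, it equals $2^{-(1+o(1))2^M/k}$ for almost every target, which is the least that the number of rules allows. A doubly exponential bound holds uniformly over targets away from the boundary, for any finite decision space. For identical binary sensors with almost any statistics the error is $e^{-\Theta(M^2)}$, and with enough Poisson sensors it is exactly zero. We also show that on the Neyman–Pearson curve itself the loss remains singly exponential.

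Keywords: sensor data fusion, deterministic decision rules, purification, random subset sums, Diophantine approximation

AMS subject classification: 62C05, 60C05, 11J83

## 1 Introduction

A fusion center combines the outputs of several sensors into one decision about an object. Its performance is described by the confusion matrix, which lists the probability of each decision under each object class. If the center may randomize, the attainable matrices form a convex set, and a specification such as a false alarm rate can be met exactly. Thakur [14] argued that applications with very rare threats call for deterministic rules, and he studied the optimal such rule and its performance. He also observed, in an example with two Poisson sensors, that discrete features leave deterministic rules less freedom to reach given classification probabilities. We ask how much freedom is lost. Given a confusion matrix, how close to it can a deterministic rule on $M$ discrete sensors come?

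Two lines of earlier work are close to this question. Dvoretzky, Wald and Wolfowitz [7] showed that nothing is lost when the observations have no atoms, and Elton and Hill [8] bounded the loss in terms of the largest atom. For $M$ sensors with finite outputs the atoms have size $e^{-\Theta(M)}$. Much smaller errors are known for random subset sums. Signed sums of $N$ independent weights can be balanced to within roughly $2^{-N}$ [2, 10], and their subset sums approximate every target with exponential accuracy [12]. There are vector versions of both facts [1, 4, 15]. These results do not apply to sensors. The $N=2^M$ weights produced by $M$ binary sensors are products of only $O(\log N)$ parameters, and are far from independent.

Our main result is that these few parameters nevertheless give the same leading exponent as fully independent weights. The proof uses Fourier inversion, as in [2]. Its new ingredient is an estimate showing that each additional binary sensor essentially squares the local averages of the characteristic function. We state these results in Section 2, together with a result for identical sensors that needs a different, arithmetic argument. In Section 3 we examine Poisson sensors and Neyman–Pearson detection, which behave in opposite ways. In Section 4 we discuss how the rules can be computed. The proofs are collected in Appendix A.

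## 2 Mathematical framework for performance targets

We use the model of [14]. An object $H$ takes values in $I=\{1,\dots,k\}$. The sensors $A_1,\dots,A_M$ take values in discrete feature spaces $J_m$ and are conditionally independent given $H$. The fusion center outputs a decision $C$ in $K=\{1,\dots,L\}$, where $L\ge2$. Sensor $m$ is described by its *table* $p_m(a,h)=P(A_m=a\mid H=h)$. We write

$$\mathbf J_M=\prod_{m=1}^MJ_m,\qquad N=N_M=|\mathbf J_M|,\qquad w_h(\mathbf a)=\prod_{m=1}^Mp_m(a_m,h),$$

and $w(\mathbf a)=(w_h(\mathbf a))_{h\in I}\in\mathbb R^k$. A rule that makes decision $c$ with probability $r_c(\mathbf a)$ has performance

$$\mathbf d_{C|H}(c,h)=\sum_{\mathbf a\in\mathbf J_M}r_c(\mathbf a)w_h(\mathbf a).$$

The rule is deterministic if every $r_c(\mathbf a)$ is $0$ or $1$.

A *target* is an $L\times k$ matrix whose columns are probability vectors. We identify it with its first $L-1$ rows, a point of $\mathbb R^D$ with $D=k(L-1)$. The maximum norm is denoted by $|\cdot|$. Let $\mathcal T(\gamma)$ be the set of targets whose $Lk$ entries are all at least $\gamma$, and let $\mathcal D_M$ be the set of performances of deterministic rules. We study

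$$\Delta_M(y)=\inf_{y'\in\mathcal D_M}|y-y'|.$$

For finite feature spaces there are $L^N$ deterministic rules, so the set $\{\Delta_M\le\delta\}$ has volume at most $L^N(2\delta)^D$. By the Borel–Cantelli lemma, almost every target therefore satisfies

$$\Delta_M(y)\ge M^{-2}L^{-N/D}\quad\text{for all large }M.\tag{1}$$

This bound cannot be sharp for all sensors. If every table entry is a multiple of $1/q$, then $\mathcal D_M\subset q^{-M}\mathbb Z^D$, and the error is only singly exponential.

We exclude such coincidences by drawing the tables at random. A sequence of sensors is called *generic* if $2\le|J_m|<\infty$, the tables are independent, and there are constants $\eta,B>0$ with the following properties:

- all entries of all tables are at least $\eta$;
- the $k(|J_m|-1)$ free entries of each table have a joint density bounded by $B$.

For example, the sensors may be copies of one design with a positive table, perturbed independently and uniformly within a small tolerance. The tables are drawn once and are known to the designer of the rule.

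**Theorem 1.** *Suppose the sensors are generic. Let $\rho_2=2/\pi$, and let $\rho_L=1-1/(2L^2)$ for $L\ge3$. There is a constant $\kappa=\kappa(k,L,\eta,B)>0$ such that, with probability one, the following hold for every $\epsilon>0$ and all sufficiently large $M$.*

*(a) Every $y\in\mathcal T(e^{-\kappa M})$ satisfies $\Delta_M(y)\le(\rho_L+\epsilon)^{N/k}$.*

*(b) If $L=2$, then $\Delta_M(y)\le(\frac12+\epsilon)^{N/k}$ for all $y\in\mathcal T(e^{-\kappa M})$ outside a set of volume at most $\exp(-e^{\kappa M})$.*

*In particular, if $L=2$, then with probability one almost every target satisfies*

$$\Delta_M(y)=2^{-(1+o(1))N/k}.\tag{2}$$

Thus each additional binary sensor asymptotically doubles the number of digits to which a specification can be met. By (1) and part (a), the worst error over $\mathcal T(e^{-\kappa M})$ is $e^{-\Theta(N)}$ for every finite decision space. For $L=2$, the uniform bound gives a fraction $\log_2(\pi/2)\approx0.65$ of the number of digits in (2).

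The theorem rests on the following estimate. For $T\in(\mathbb R\setminus\{0\})^k$, let $\langle G\rangle_T$ denote the average of a function $G$ over the box $Q_T=\{u:1\le u_h/T_h\le2\text{ for all }h\}$.

**Proposition 2.** *Suppose the sensors are generic. Let $g$ be a trigonometric polynomial of period $1$ with $0\le g\le1$ and mean $\rho\in(0,1)$, and set*

$$G_m(u)=\prod_{\mathbf a\in\mathbf J_m}g(u\cdot w(\mathbf a)),\qquad u\in\mathbb R^k.$$

*For each $\epsilon>0$, with probability one, all sufficiently large $m$ satisfy*

$$\sup_{|T|\ge(4/\eta)^m}\langle G_m\rangle_T\le(\rho+\epsilon)^{N_m}.$$

If the $N_m$ phases $u\cdot w(\mathbf a)$ were independent and uniform modulo $1$, the average would be $\rho^{N_m}$. The proposition gives essentially this bound already at frequencies that are polynomial in $N_m$. The geometric reason is that $\mathcal D_{m+1}$ is a random linear image of a Cartesian power of $\mathcal D_m$. Averaging a Fourier transform over such images is the idea of Kaufman's proof of the projection theorem [11]. Here it is iterated once for each sensor, with summable losses in the exponent.

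When the sensors are exactly identical, many rules have the same performance, and only a fixed number of parameters is available. The error is then much larger, but it is still far below the size of an atom.

**Theorem 3.** *Let $L=2$, and suppose every sensor is binary with $P(A_m=1\mid H=h)=p_h$. For almost every $(p_1,\dots,p_k)\in(0,1)^k$ there is $\kappa>0$ such that, for each $\gamma\in(0,\frac12)$ and all sufficiently large $M$,*

$$e^{-(1+o(1))M^2/(2k)}\le\max_{y\in\mathcal T(\gamma)}\Delta_M(y)\le e^{-\kappa M^2}.$$

For $k=1$, this describes how closely a nonrandomized test based on $M$ Bernoulli trials can attain a prescribed size. The test is allowed to use the order of the outcomes as well as their sum. The proof turns a missed target into an integer sequence that is nearly a sum of geometric progressions, and shows that this sequence obeys a short recurrence. This kind of argument goes back to Davenport and Schmidt [6].

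## 3 Example data fusion scenarios

We first return to the Poisson scenario of [14], which has two sensors and two classes with rates $1$ and $2$. The observations are purely atomic, so the theorem of [7] does not apply. Even so, exact results are possible as soon as there are two sensors.

**Proposition 4.** *Let $L=2$, and suppose each $A_m$ is Poisson with rate $\lambda_h$ when $H=h$, where $\lambda_1,\dots,\lambda_k$ are distinct and positive. Then $\mathcal D_1$ has volume zero, while $\mathcal D_2$ contains a nonempty open subset of $\mathbb R^k$. For each $\gamma\in(0,\frac12)$ we have $\mathcal T(\gamma)\subset\mathcal D_M$ for all sufficiently large $M$.*

Two sensors give an open set however many classes there are. The second sensor helps because, given the total count, the way it splits between the sensors is independent of the object. This split replaces a coin toss up to a small error, and the error can be cancelled on larger counts.

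The results so far concern targets inside the region attainable by random rules. The random rule exhibited in [14] is optimal for a constrained detection problem, so it lies on the boundary of that region. The next result shows that this distinction is essential.

**Proposition 5.** *Suppose the sensors are generic and $k=L=2$. Among rules with $\mathbf d_{C|H}(2,1)\le\alpha$, let $\Lambda_M(\alpha)$ be the amount by which the best random rule exceeds the best deterministic rule in the detection probability $\mathbf d_{C|H}(2,2)$. With probability one, for almost every $\alpha\in(0,1)$ and all sufficiently large $M$,*

$$\tfrac12\eta^{4M}\le\Lambda_M(\alpha)\le(1-\eta)^M.$$

An interior target can be approached by a great many rules, which allows extensive cancellation. On the Neyman–Pearson curve every departure from the likelihood ratio test has a cost of the same sign, and no cancellation is possible.

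## 4 Computational methods

Theorems 1 and 3 are existence results. Reaching the accuracy (2) requires knowing the tables to a comparable accuracy and solving a subset sum problem with $N$ items, and we do not give an efficient algorithm for this. In the Poisson case the construction is explicit.

Consider two Poisson sensors, and let $\pi_n(h)=e^{-2\lambda_h}(2\lambda_h)^n/n!$ be the probability that $A_1+A_2=n$. Given this total, $A_1$ is binomial with parameters $n$ and $\frac12$ under every class. The performance of a rule is therefore $\sum_nr_n\pi_n$, where $r_n$ is the conditional probability of decision $1$ given the total $n$. A deterministic rule can realize $r_n$ exactly when $2^nr_n$ is a subset sum of $\binom n0,\dots,\binom nn$. Define $\beta_1,\dots,\beta_k$ by

$$\prod_{h=1}^k\Big(1-\frac x{2\lambda_h}\Big)=1-\sum_{i=1}^k\beta_ix^i.$$

Setting $x=2\lambda_h$ gives the vector identity

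$$\pi_n=\sum_{i=1}^k\beta_i\frac{(n+i)!}{n!}\,\pi_{n+i}.\tag{3}$$

Start from any sequence with $r_n=0$ for $n<n_0$ and $r_n\in[\frac13,\frac23]$ for $n\ge n_0$. For $n=n_0,n_0+1,\dots$, perform the following steps.

1. Scan the numbers $\binom nj$ from largest to smallest, keeping each one that leaves the running sum at most $2^nr_n$. Call the final sum $2^nr_n'$.
2. For $1\le i\le k$, add $(r_n-r_n')\beta_i(n+i)!/n!$ to $r_{n+i}$. Then replace $r_n$ by $r_n'$.

By (3), these steps do not change the performance. The proof of Proposition 4 shows that all the $r_n$ stay in $[0,1]$ when $n_0$ is large. The decision for an observation with total $n$ is found in $O(n^2)$ operations on real numbers. Passing the rounding error forward in this way is the principle of sigma-delta quantization [5].

## 5 Conclusion

We have measured the accuracy with which deterministic fusion can meet a performance specification. It is doubly exponential for generic sensors, of order $e^{-\Theta(M^2)}$ for almost all identical binary sensors, and exact for sufficiently many Poisson sensors. The leading constant in the exponent has been found for generic sensors, binary decisions and almost every target. We have not determined it for the worst target, for three or more decisions, or for identical sensors.

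## References

[1] L. Becchetti, A. da Cunha, A. Clementi, F. d'Amore, H. Lesfari, E. Natale and L. Trevisan. On the multidimensional random subset sum problem. arXiv:2207.13944, 2022.

[2] C. Borgs, J. Chayes and B. Pittel. Phase transition and finite-size scaling for the integer partitioning problem. *Random Structures Algorithms*, 19:247–288, 2001.

[3] Y. Bugeaud. *Approximation by Algebraic Numbers*. Cambridge University Press, 2004.

[4] K. Costello. Balancing Gaussian vectors. *Israel J. Math.*, 172:145–156, 2009.

[5] I. Daubechies and R. DeVore. Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order. *Ann. of Math.*, 158:679–710, 2003.

[6] H. Davenport and W. M. Schmidt. Approximation to real numbers by algebraic integers. *Acta Arith.*, 15:393–416, 1969.

[7] A. Dvoretzky, A. Wald and J. Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Ann. Math. Statist.*, 22:1–21, 1951.

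[8] J. Elton and T. P. Hill. A generalization of Lyapounov's convexity theorem to measures with atoms. *Proc. Amer. Math. Soc.*, 99:297–304, 1987.

[9] R. Kannan and L. Lovász. Covering minima and lattice-point-free convex bodies. *Ann. of Math.*, 128:577–602, 1988.

[10] N. Karmarkar, R. M. Karp, G. S. Lueker and A. M. Odlyzko. Probabilistic analysis of optimum partitioning. *J. Appl. Probab.*, 23:626–645, 1986.

[11] R. Kaufman. On Hausdorff dimension of projections. *Mathematika*, 15:153–155, 1968.

[12] G. S. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures Algorithms*, 12:51–62, 1998.

[13] H. V. Poor. *An Introduction to Signal Detection and Estimation*. Springer, second edition, 1994.

[14] G. Thakur. Deterministic Bayesian information fusion and the analysis of its performance. arXiv:1311.3755, 2013.

[15] P. Turner, R. Meka and P. Rigollet. Balancing Gaussian vectors in high dimension. *Conference on Learning Theory*, 2020.

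## Appendix A: Proofs of Theorems

We write $\mathrm e(x)=e^{2\pi ix}$, and $uv$ for the coordinatewise product of two vectors. A box $Q_T$ is *dyadic* if every $|T_h|$ is an integer power of $2$. The dyadic boxes partition $\mathbb R^k$ up to a null set.

### Proof of Theorem 1

We use Proposition 2, which is proved independently below, for countably many choices of $g$ and $\epsilon$. Throughout, $M$ is large and all estimates are uniform in the target.

*Step 1: estimates for the weights.* Put $w_0\equiv1/N$, $\sigma_h^2=\sum_{\mathbf a}w_h(\mathbf a)^2$ and $\mu_h=\max_{\mathbf a}w_h(\mathbf a)$. We claim there is $\beta=\beta(k,\eta,B)\in(0,\log2)$ such that, almost surely for large $M$,

$$\sum_{\mathbf a}\sqrt{w_hw_{h'}}\le e^{-\beta M}\qquad(0\le h<h'\le k),\tag{4}$$

and, for $h\in I$ and $h'\in I\setminus\{h\}$,

$$\frac{\sum_{\mathbf a}w_hw_{h'}}{\sigma_h\sigma_{h'}}\le e^{-\beta M},\qquad\frac{\mu_h}{\sigma_h}\le e^{-\beta M},\qquad\frac{\sum_{\mathbf a}w_h^4}{\mu_h^2\sigma_h^2}\le e^{-3\beta M}.\tag{5}$$

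Each left side is a product over the sensors of factors that are at most $1$. Call a table separated if its columns and the uniform vector are pairwise at distance at least $\eta'$. Since $|J_m|\le1/\eta$, compactness shows that the factors of separated tables are bounded away from $1$. For small $\eta'$, the density bound makes each table separated with probability at least $\frac34$. By the strong law of large numbers, eventually at least half of the first $M$ tables are separated. This proves the claim.

Fix such tables, for which the conclusions of Proposition 2 also hold. Choose $\kappa>0$ with

$$(2D+6)\kappa<\beta,\qquad5\kappa<\frac{\beta\log2}{\log(4/\eta)},\tag{6}$$

and put $\gamma=e^{-\kappa M}$. For $u\in\mathbb R^k$ define

$$\|u\|^2=\sum_h\sigma_h^2u_h^2,\qquad V_m(u)=\sum_{\mathbf a\in\mathbf J_m}\sin^2(\pi u\cdot w(\mathbf a)).$$

The first inequality in (5) gives

$$\tfrac12\|u\|^2\le\sum_{\mathbf a}(u\cdot w(\mathbf a))^2\le2\|u\|^2.\tag{7}$$

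If $\max_h|u_h|\mu_h\le e^{\beta M}$, the third inequality in (5) gives $\sum_{\mathbf a}(u\cdot w(\mathbf a))^4\le k^3e^{-\beta M}\|u\|^2$. Since $\sin^2x\ge x^2-x^4/3$ for all real $x$, we obtain

$$V_M(u)\ge\|u\|^2\qquad\text{whenever }\max_h|u_h|\mu_h\le e^{\beta M}.\tag{8}$$

*Step 2: a rule that is uniform on most outputs.* Let $y\in\mathcal T(\gamma)$. For $h\in I$, let $S_h$ be the set on which $w_h>w_{h'}$ for all $h'\in\{0,\dots,k\}\setminus\{h\}$. These sets are disjoint. Let $S$ be their union. By (4),

$$w_h(S_h)\ge1-ke^{-\beta M},\qquad|S|\le ke^{-\beta M}N,$$

where $w_h$ is regarded as a measure.

We seek a random rule with performance $y$, equal to $1/L$ off $S$ and to a constant $r_{c,h}$ on each $S_h$. This requires

$$\sum_{h'\in I}w_h(S_{h'})\,r_{c,h'}=y(c,h)-w_h(\mathbf J_M\setminus S)/L.$$

The matrix of this system is the identity plus $O(e^{-\beta M})$. Hence it has a unique solution, and $r_{c,h}=y(c,h)+O(e^{-\beta M})\ge\gamma/2$. Summing over $c$ and using uniqueness gives $\sum_cr_{c,h}=1$.

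Now choose a deterministic rule by drawing its decision at each $\mathbf a$ independently with probabilities $r_c(\mathbf a)$. Its performance $Y$ lies in $\mathcal D_M$ and has mean $y$. For $t=(t_1,\dots,t_{L-1})\in(\mathbb R^k)^{L-1}$ and $t_L=0$,

$$\Phi(t):=E\,\mathrm e(t\cdot Y)=\prod_{\mathbf a}\phi_{\mathbf a}(t),\qquad\phi_{\mathbf a}(t)=\sum_{c=1}^Lr_c(\mathbf a)\,\mathrm e(t_c\cdot w(\mathbf a)).$$

We have

$$|\phi_{\mathbf a}(t)|^2=1-4\sum_{c<c'}r_c(\mathbf a)r_{c'}(\mathbf a)\sin^2\big(\pi(t_c-t_{c'})\cdot w(\mathbf a)\big).\tag{9}$$

Keeping only the terms with $c'=L$ gives

$$|\Phi(t)|\le\prod_{c<L}\exp\big(-\tfrac12\gamma^2V_M(t_c)\big).\tag{10}$$

*Step 3: Fourier inversion.* Take $s=1$ for part (a) and $s=2$ for part (b). We choose a trigonometric polynomial $g$ with $0<g\le1$ such that

$$|\phi_{\mathbf a}(t)|^s\le\prod_{c<L}g(t_c\cdot w(\mathbf a))\qquad(\mathbf a\notin S).\tag{11}$$

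For $L\ge3$, take $g(x)=1-L^{-2}\sin^2\pi x$, whose mean is $\rho_L$. Then (11) follows from (9) and the inequality $e^{-2x}\le1-x$ on $[0,\frac12]$.

For $L=2$ we have $|\phi_{\mathbf a}(t)|=|\cos(\pi t_1\cdot w(\mathbf a))|$ off $S$. If $s=1$, take a partial sum of the power series of $\sqrt{1-z}$ at $z=\sin^2\pi x$. These sums are positive and decrease to $|\cos\pi x|$, so their means tend to $2/\pi$. If $s=2$, take $g(x)=1-(1-1/j)\sin^2\pi x$ with $j$ large, whose mean tends to $\frac12$.

Let $\rho$ be the mean of $g$, take $\epsilon>0$ with $\rho+2\epsilon<1$, and put $\delta=(\rho+2\epsilon)^{N/k}$. It suffices to prove (a) and (b) with the bound $\delta$. Let $\psi(x)=\prod_{i=1}^D\max(1-|x_i|,0)$, so that $\widehat\psi(t)=\prod_i(\sin\pi t_i/\pi t_i)^2$. Define

$$q(y')=\delta^{-D}E\,\psi\Big(\frac{y'-Y}\delta\Big)=\int_{\mathbb R^D}\Phi(t)\widehat\psi(\delta t)\,\mathrm e(-t\cdot y')\,dt.\tag{12}$$

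If $q(y')>0$, then $\Delta_M(y')\le\delta$. Write $q=q_1+q_2$, where $q_1$ is the integral over

$$\Omega=\{t:\|t_c\|\le\gamma^{-2}\text{ for all }c<L\}.$$

Both parts are real because $\Omega$ is symmetric.

*Step 4: low frequencies.* Let $t\in\Omega$. The variable $t\cdot(Y-y)$ is a sum of independent centered terms, each of size $O(\gamma^{-2}e^{-\beta M})$ by (5). By (7), its variance satisfies $\Gamma(t)\le2\sum_c\|t_c\|^2=O(\gamma^{-4})$. Expanding the logarithm of each factor to second order gives

$$\Phi(t)\,\mathrm e(-t\cdot y)=e^{-2\pi^2\Gamma(t)}+O(\gamma^{-6}e^{-\beta M}).\tag{13}$$

Suppose $|y'-y|\le\eta^{2M}$. We have $|t|\le\gamma^{-2}\eta^{-M}$, $\delta\le\eta^{2M}$ and $\eta^M\le e^{-\beta M}$. Hence the whole integrand in (12) also equals the right side of (13).

In the variables $z_{c,h}=\sigma_ht_{c,h}$, the set $\Omega$ has volume $O(\gamma^{-2D})$, so the error term integrates to $o(1)$ by (6). The main term is positive, and is at least $e^{-4\pi^2}$ on the Euclidean unit ball. The Jacobian $\prod_h\sigma_h^{-(L-1)}$ is at least $1$. There is thus a constant $q_0>0$ such that

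$$q_1(y')\ge q_0\qquad\text{for }|y'-y|\le\eta^{2M}.\tag{14}$$

*Step 5: intermediate frequencies.* Put $R=2(4/\eta)^M$. We claim that

$$\int_{\|u\|>\gamma^{-2},\ |u|\le R}\exp\big(-\tfrac12\gamma^2V_M(u)\big)\,du\le e^{O(M)}\exp(-\tfrac12\gamma^{-2}).\tag{15}$$

Where (8) applies, the integrand is at most $\exp(-\frac12\gamma^{-2})$. The rest of the domain is covered by dyadic boxes of total volume at most $(4R)^k$, each satisfying $|T_h|\mu_h\ge\frac12e^{\beta M}$ for some $h$. Fix such a box and such an $h$.

Let $m$ be the largest integer with $(4/\eta)^m\le\frac12e^{\beta M}$. Then $m<M$, and $N_m\ge2^m\ge\gamma^{-5}$ by (6). Take a most likely joint output of sensors $m+1,\dots,M$ under class $h$, and let $v\in\mathbb R^k$ be its vector of probabilities. Since $v_h\ge\mu_h$, we have $|Tv|\ge(4/\eta)^m$. Keeping only the terms with this output gives $V_M(u)\ge V_m(uv)$.

Apply Proposition 2 to $1-\frac12\sin^2\pi x$, whose mean is $\frac34$. Since $e^{-x}\le1-x/2$ on $[0,1]$,

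$$\langle e^{-V_M}\rangle_T\le\langle e^{-V_m}\rangle_{Tv}\le(4/5)^{N_m}.$$

By Jensen's inequality, the integrand in (15) has average at most $(4/5)^{\gamma^2N_m/2}\le\exp(-\gamma^{-2})$ over $Q_T$. This proves (15). By (10), the integral of $|\Phi|$ over $\{t\notin\Omega:|t|\le R\}$ obeys a bound of the same form.

*Step 6: high frequencies.* Since $\min g>0$ and $|S|=o(N)$, inequality (11) gives

$$|\Phi(t)|^s\le e^{o(N)}\prod_{c<L}G_M(t_c).$$

Let $\chi(u)=\prod_h\min(1,|\delta u_h|^{-2})$, so that $\widehat\psi(\delta t)^s\le\prod_{c<L}\chi(t_c)$. Proposition 2 applies to every dyadic box that meets $\{|u|>R\}$. Therefore

$$\int_{|u|>R}G_M(u)\chi(u)\,du\le(\rho+\epsilon)^N\sum_{T\text{ dyadic}}\chi(T)\prod_h|T_h|=O\big((\rho+\epsilon)^N\delta^{-k}\big).$$

By the choice of $\delta$, this is exponentially small in $N$. The integral of $G_M\chi$ over all of $\mathbb R^k$ is then $e^{O(M)}$. If $|t|>R$, at least one $t_c$ has $|t_c|>R$. So the integral of $|\Phi(t)\widehat\psi(\delta t)|^s$ over $\{|t|>R\}$ is exponentially small in $N$. Combining this with Step 5 and using $N\ge2^M$, we get

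$$\int_{\mathbb R^D\setminus\Omega}|\Phi(t)\widehat\psi(\delta t)|^s\,dt\le e^{-2/\gamma}.\tag{16}$$

*Step 7: conclusion.* For $s=1$, (14) and (16) give $q(y)\ge q_0-e^{-2/\gamma}>0$. This proves (a).

For $s=2$, Plancherel's theorem gives $\int|q_2|^2\le e^{-2/\gamma}$. By (14), the points of the cube $|y'-y|\le\eta^{2M}$ with $q(y')=0$ have volume at most $q_0^{-2}e^{-2/\gamma}$. We can cover $\mathcal T(\gamma)$ by $e^{O(M)}$ such cubes with centers in $\mathcal T(\gamma)$. The total exceptional volume is at most $e^{-1/\gamma}$, which proves (b).

These volumes are summable in $M$, so (2) follows from (1) and the Borel–Cantelli lemma. ∎

### Proof of Proposition 2

Implied constants may depend on $g,k,\eta$ and $B$. Let $d$ be the degree of $g$. From the definition of $G_m$ and the identity $\sum_{\mathbf a}w_h(\mathbf a)=1$,

$$G_{m+1}(u)=\prod_{a\in J_{m+1}}G_m\big(u\,p_{m+1}(a,\cdot)\big),\qquad\Big|\frac{\partial G_m}{\partial u_h}\Big|\le\max|g'|.\tag{17}$$

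*Step 1: very large boxes.* For a fixed nonzero $z\in\mathbb R^{J_j}$ and $\tau>0$,

$$P\Big(\Big|\sum_ap_j(a,h)z_a\Big|<\tau|z|\Big)=O(\tau).\tag{18}$$

Indeed, if the coordinates of $z$ all lie within $|z|/2$ of each other, the sum has modulus at least $|z|/2$. Otherwise it has slope at least $|z|/2$ along an edge direction of the simplex, and (18) follows from the density bound.

Fix $h$ and a nonzero function $\nu:\mathbf J_m\to\{-d,\dots,d\}$. Choose $\mathbf a^*$ with $\nu(\mathbf a^*)\ne0$, and let

$$Z_j=\sum_{a_1,\dots,a_j}\nu(a_1,\dots,a_j,a^*_{j+1},\dots,a^*_m)\prod_{i\le j}p_i(a_i,h).$$

Then $|Z_0|\ge1$. Also $Z_j=\sum_ap_j(a,h)z_a$, where $z$ depends only on the earlier tables and has $Z_{j-1}$ as a coordinate. Applying (18) successively gives $P(|Z_m|<\tau^m)=O(m\tau)$.

Take $\tau=e^{-N_m^2/m}$ and sum over the at most $k(2d+1)^{N_m}$ pairs $(h,\nu)$. For large $m$, with probability at least $1-1/N_m$, every such pair satisfies

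$$\Big|\sum_{\mathbf a}\nu(\mathbf a)w_h(\mathbf a)\Big|\ge e^{-N_m^2}.$$

Now expand each factor of $G_m$ in its Fourier series. The term with $\nu=0$ is $\rho^{N_m}$. Every other term has a coefficient of modulus at most $1$. Integrating it in the coordinate where $|T_h|$ is largest shows that its average has modulus at most $e^{N_m^2}/|T|$. On the event above we thus have

$$\langle G_m\rangle_T\le2\rho^{N_m}\qquad\text{for all }|T|\ge e^{2N_m^2}.\tag{19}$$

*Step 2: adding one sensor.* Fix a large $m_0$. For $m\ge m_0$ put

$$R_m=e^{2N_{m_0}^2}(2/\eta)^{m-m_0},\qquad\alpha_m=\sup_{|T|\ge R_m}\langle G_m\rangle_T.$$

In this step write $n=|J_{m+1}|\le1/\eta$ and $N=N_{m+1}=nN_m$. We condition on the first $m$ tables.

Let $|T|\ge R_m/\eta$, and let $u$ be uniform on $Q_T$, independently of $p_{m+1}$. For each $h$, the map from $u_h$ and the $n-1$ free entries of column $h$ to the $n$ numbers $u_hp_{m+1}(a,h)$ is injective, with Jacobian $|u_h|^{n-1}$. Hence the $n$ vectors $u\,p_{m+1}(a,\cdot)$ have a joint density bounded by $B\prod_h|T_h|^{-n}$.

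Each of these vectors lies in $Q'=\{v:\eta\le v_h/T_h\le2\text{ for all }h\}$. This set is covered by $O(1)$ boxes $Q_{T'}$ with $\eta\le T'_h/T_h\le1$, and these boxes have $|T'|\ge R_m$. By (17),

$$E\langle G_{m+1}\rangle_T\le B\Big(\prod_h|T_h|^{-1}\int_{Q'}G_m\Big)^n=O(\alpha_m^n).$$

There are $O(N^{2k})$ dyadic boxes with $|T|\ge R_m/\eta$ and $\frac12\rho^N\le|T_h|\le2e^{2N^2}$ for all $h$. By Markov's inequality, with probability $1-O(1/N)$ they all satisfy

$$\langle G_{m+1}\rangle_T\le N^{2k+1}\alpha_m^n.\tag{20}$$

Assume (20), and assume (19) at level $m+1$. Consider any $T$ with $|T|\ge R_{m+1}$. If $|T|\ge e^{2N^2}$, we use (19). Otherwise, replace each coordinate of modulus less than $\rho^N$ by $\rho^N$. By the derivative bound in (17), this changes the average by $O(\rho^N)$. The resulting box is covered by $2^k$ of the dyadic boxes in (20), each having at most $2^k$ times its volume. Therefore

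$$\alpha_{m+1}=O\big(N^{2k+1}\alpha_m^n+\rho^N\big).\tag{21}$$

*Step 3: iteration.* Since $N_m$ at least doubles at each step, with probability $1-O(1/N_{m_0})$ both (19) and (21) hold for all $m\ge m_0$. Put $x_m=N_m^{-1}\log\max(\alpha_m,\rho^{N_m})$. Then

$$x_{m_0}\le\log\rho+\frac{\log2}{N_{m_0}},\qquad x_{m+1}\le x_m+O\Big(\frac{\log N_{m+1}}{N_{m+1}}\Big).$$

If $m_0$ is large, it follows that $x_m\le\log(\rho+\epsilon)$ for all $m\ge m_0$. Moreover, $R_m\le(4/\eta)^m$ for all sufficiently large $m$. The conclusion of the proposition thus holds with probability $1-O(1/N_{m_0})$. Letting $m_0\to\infty$ completes the proof. ∎

### Proof of Theorem 3

Let $\operatorname{ht}P$ denote the largest modulus of a coefficient of a polynomial $P$. We use three known facts.

(i) *The flatness theorem* [9]. If a convex body in $\mathbb R^n$ contains no integer point, there is a nonzero $b\in\mathbb Z^n$ such that $b\cdot v$ varies by $O(n^2)$ as $v$ ranges over the body.

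(ii) *Gelfond's inequality* [3]. We have $\operatorname{ht}P\cdot\operatorname{ht}Q\le e^{\deg PQ}\operatorname{ht}(PQ)$.

(iii) For almost every real $x$ there is a constant $\theta$ such that every nonzero $P\in\mathbb Z[X]$ of degree $\nu$ satisfies $|P(x)|\ge\exp(-\theta\nu(\nu+\log\operatorname{ht}P))$.

Sharper forms of (iii) are given in [3], but this one has a short proof. Restrict $x$ to a bounded interval. Let $P$ be irreducible of degree $\nu\ge1$, and put $\Theta=(2\nu\operatorname{ht}P)^\nu$. The resultant of $P$ and $P'$ is a nonzero integer. It equals $P_1P+P_2P'$, where the $P_i$ have degree less than $\nu$ and height $\Theta^{O(1)}$. So $\max(|P(x)|,|P'(x)|)\ge\Theta^{-a}$ for a constant $a$, and the set where $|P|<\Theta^{-a-7}$ has measure at most $2\nu\Theta^{-7}$. There are at most $\Theta^4$ polynomials of each degree and height, so these measures are summable. This gives $|P(x)|\ge\Theta^{-O(1)}$ for almost every $x$. The general case follows by factoring and applying (ii).

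Put $x_h=p_h/(1-p_h)$. We may assume the $x_h$ are distinct and satisfy (iii). Implied constants below depend only on the $p_h$. Writing $w_j(h)=(1-p_h)^Mx_h^j$, we have

$$\mathcal D_M=\Big\{\sum_{j=0}^Mn_jw_j:\ n_j\in\mathbb Z,\ 0\le n_j\le\tbinom Mj\Big\}.$$

By Stirling's formula, $|\mathcal D_M|\le\prod_j\big(\binom Mj+1\big)=e^{(1/2+o(1))M^2}$. Comparing volumes gives the lower bound.

*Step 1: a missed target gives an integer sequence.* Choose $\lambda>0$ with every $p_h\in(\lambda,1-\lambda)$. Let $\mathcal J=\{j_0,\dots,j_0+n-1\}$ be the set of integers in $[\lambda M,(1-\lambda)M]$. There is $\beta>0$ such that $\binom Mj\ge U^3$ on $\mathcal J$, where $U=e^{\beta M}$.

Let $y\in\mathcal T(\gamma)$. The $k$ binomial distributions concentrate on disjoint subintervals of $\mathcal J$. Solving a linear system as in Step 2 of the proof of Theorem 1, we can write

$$y=\sum_{j\in\mathcal J}r_j\tbinom Mjw_j,\qquad r_j\in[\gamma/2,1-\gamma/2].$$

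Let $\delta=e^{-\kappa M^2}$, with $\kappa$ small, and suppose that $\Delta_M(y)>\delta$. Consider the symmetric convex body

$$\mathcal C=\Big\{v\in\mathbb R^{\mathcal J}:|v|\le U^2,\ \Big|\sum_jv_jw_j\Big|\le\delta\Big\}.$$

Its translate by $(r_j\binom Mj)_j$ contains no integer point, since such a point would give an element of $\mathcal D_M$ within $\delta$ of $y$. By (i), there is a nonzero $b\in\mathbb Z^{\mathcal J}$ with $\max_{v\in\mathcal C}b\cdot v=O(M^2)$. By linear programming duality, there are $t\in\mathbb R^k$ and $\xi\in\mathbb R^{\mathcal J}$ with

$$b_j=t\cdot w_j+\xi_j,\qquad\delta\sum_h|t_h|+U^2\sum_j|\xi_j|=O(M^2).$$

In particular $\sum_j|\xi_j|\le\epsilon:=U^{-3/2}$. Define $\ell$ by

$$\epsilon e^\ell=\max_{h\in I,\ j\in\mathcal J}|t_h|w_j(h).\tag{22}$$

Since $b\ne0$, this maximum is at least $1/(2k)$. Together with the bound on $t$, this gives $\beta M\le\ell\le2\kappa M^2$ for large $M$. Put $d=\lceil\sqrt\ell\,\rceil$. For small $\kappa$ we have $2d+k<n$.

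Regard $b$ as the linear functional on polynomials of degree less than $n$ with $b(X^i)=b_{j_0+i}$. For $\deg P\le d$ and $0\le i<n-d$,

$$\Big|b(X^iP)-\sum_ht_hw_{j_0+i}(h)P(x_h)\Big|\le\epsilon\operatorname{ht}P.\tag{23}$$

*Step 2: the sequence satisfies a short recurrence.* Let $\mathcal P$ be the set of integer polynomials with degree at most $d$, height at most $U$, and $|P(x_h)|\le e^{-\ell}$ for all $h$. For $P\in\mathcal P$, (23) gives $|b(X^iP)|\le\epsilon(k+U)<1$. Since $b(X^iP)$ is an integer, it vanishes for $0\le i<n-d$.

There are at least $U^{d+1}$ integer polynomials of degree at most $d$ with coefficients in $[0,U]$. Their value vectors $(P(x_h))_h$ fall into $e^{O(\ell)}$ cubes of side $e^{-\ell}$. Taking differences within the fullest cube gives

$$|\mathcal P|\ge U^{d+1}e^{-O(\ell)}.$$

This exceeds $1$ for small $\kappa$, because $d\log U\ge\beta\ell/\sqrt{2\kappa}$.

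Let $P_0\in\mathbb Z[X]$ be the primitive greatest common divisor of $\mathcal P$, and let $\nu$ be its degree. Each element of $\mathcal P$ is $P_0Q$ with $Q\in\mathbb Z[X]$, so (ii) gives

$$|\mathcal P|\le\big(3e^dU/\operatorname{ht}P_0\big)^{d-\nu+1}.$$

Comparing the two bounds yields $\nu\log U+(d-\nu+1)\log\operatorname{ht}P_0=O(\ell)$. Hence $\nu=O(\ell/M)=O(\sqrt\kappa\,d)$. For small $\kappa$ we get $\nu\le d/2$, and then $\log\operatorname{ht}P_0=O(d)$. By (iii),

$$|P_0(x_h)|\ge\exp\big(-O(\sqrt\kappa\,\ell)\big)\qquad\text{for all }h.\tag{24}$$

*Step 3: contradiction.* Take any nonzero $P_1\in\mathcal P$. A generic rational combination $P_2$ of elements of $\mathcal P$ has $\gcd(P_1,P_2)=P_0$. So $P_0=Q_1P_1+Q_2P_2$ for rational polynomials $Q_1,Q_2$ of degree at most $d$. It follows that $b(X^iP_0)=0$ for $0\le i<n-2d$.

Apply (23) to $P_0$ at $k$ consecutive values of $i$, and invert the Vandermonde matrix of the $x_h$. This gives

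$$|t_h|w_{j_0+i}(h)|P_0(x_h)|=O(\epsilon\operatorname{ht}P_0)\qquad(h\in I,\ 0\le i\le n-2d-k).$$

Changing $j$ by at most $2d+k$ changes $w_j(h)$ by a factor $e^{O(d)}$. For the class $h$ that attains the maximum in (22), we conclude that

$$|P_0(x_h)|\le\exp\big(-\ell+O(\sqrt\ell)\big).$$

Since $\ell\ge\beta M$, this contradicts (24) when $\kappa$ is small and $M$ is large. The choice of $\kappa$ does not depend on $\gamma$, and the threshold for $M$ is uniform over $y\in\mathcal T(\gamma)$. ∎

### Proof of Proposition 4

For one sensor, fix the decisions on the outputs less than $n$. This covers $\mathcal D_1$ by $2^n$ cubes of side $\max_h\lambda_h^n/n!$. Letting $n\to\infty$ shows that $\mathcal D_1$ has volume zero.

For two sensors we analyze the procedure of Section 4. Let $z_0\le\dots\le z_n$ be the numbers $\binom nj$ in increasing order, and put $z_*=\binom n{\lceil n/3\rceil}$. For $\lceil n/3\rceil<j\le n/2$ we have $\binom nj\le2\binom n{j-1}$, and $\binom n{j-1}$ occurs twice in the list. Hence

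$$z_i\le z_*+\sum_{j<i}z_j\qquad\text{for every }i.$$

Suppose $r_n\in[0,1]$. By downward induction on $i$, the amount left over after the greedy scan has considered $z_i$ is at most $z_*+\sum_{j<i}z_j$. By Hoeffding's inequality,

$$0\le r_n-r_n'\le2^{-n}z_*=O(e^{-n/18}).$$

Each $r_n$ receives at most $k$ corrections before it is rounded, each of size $O(n^ke^{-n/18})$. For large $n_0$ their total is less than $\frac13$, so by induction all values stay in $[0,1]$. By (3) and dominated convergence, the limiting deterministic rule has the same performance as the starting sequence. The vectors $\pi_{n_0},\dots,\pi_{n_0+k-1}$ form a rescaled Vandermonde matrix and are linearly independent. The starting performances therefore fill an open set, and $\mathcal D_2$ has an interior point $y^0$.

Now let $y\in\mathcal T(\gamma)$, and let $P_h$ be the law of $(A_3,\dots,A_M)$ under class $h$. As $M\to\infty$, these laws concentrate on disjoint sets and their largest atoms tend to $0$. By splitting each of those sets, we obtain disjoint events $S_1,S_2$ such that, uniformly in $y$,

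$$P_h(S_1)=y_h-\tfrac12\gamma y_h^0+o(1),\qquad P_h(S_2)=\tfrac12\gamma+o(1).$$

On $S_1$ make decision $1$. On $S_2$ apply to $(A_1,A_2)$ a deterministic rule with performance $y'\in\mathcal D_2$. Elsewhere make decision $2$. The resulting performance is $P_h(S_1)+P_h(S_2)y'_h$. It equals $y$ for a vector $y'=y^0+o(1)$, which belongs to $\mathcal D_2$ when $M$ is large. ∎

### Proof of Proposition 5

Let $\tau(\mathbf a)=w_2(\mathbf a)/w_1(\mathbf a)$. Suppose $\mathbf a$ and $\mathbf a'$ differ at sensor $m$. Moving mass from $p_m(a'_m,2)$ to $p_m(a_m,2)$ increases $\log(\tau(\mathbf a)/\tau(\mathbf a'))$ at rate at least $1$. By the density bound, this quantity lies in $[-N^{-3},N^{-3}]$ with probability $O(N^{-3})$. A union bound and the Borel–Cantelli lemma show that, almost surely for large $M$, the $N$ numbers $\log\tau(\mathbf a)$ are at least $N^{-3}$ apart.

Fix such tables. There are $N+1$ deterministic likelihood ratio tests. By the Borel–Cantelli lemma again, almost every $\alpha$ is eventually at distance at least $N^{-2}$ from all of their false alarm rates.

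By the Neyman–Pearson lemma [13], the best random rule is a likelihood ratio test that randomizes at one output $\mathbf a^*$. Let $r(\mathbf a)$ be its probability of decision $2$, and put $\tau^*=\tau(\mathbf a^*)\ge\eta^M$. Replacing $r(\mathbf a^*)$ by $0$ loses at most $w_2(\mathbf a^*)\le(1-\eta)^M$, which is the upper bound.

Let $f$ be the indicator of decision $2$ for a deterministic rule with false alarm rate $\alpha'\le\alpha$. Its loss is

$$\sum_{\mathbf a}(r-f)w_2=\tau^*(\alpha-\alpha')+\sum_{\mathbf a}|r-f|\,|w_2-\tau^*w_1|.$$

If $f=r$ away from $\mathbf a^*$, then $f$ is a likelihood ratio test and the first term is at least $\eta^MN^{-2}$. Otherwise some $\mathbf a\ne\mathbf a^*$ contributes

$$w_2(\mathbf a)\,|1-\tau^*/\tau(\mathbf a)|\ge\tfrac12\eta^MN^{-3}$$

to the sum. Since $N\le\eta^{-M}$, the lower bound follows in both cases. ∎
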